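\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Reg}{\text{\rm D-Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Online Continual Adaptation below the $T^{2/3}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed model has to follow a data distribution that keeps moving. If the distribution moves by $V_T$ in total variation over $T$ rounds, online mirror descent and sliding windows have dimension-free dynamic regret $O(V_T^{1/3}T^{2/3})$, and this rate has been regarded as optimal. We show that it is not optimal for least squares, for logistic regression, or for any other smooth loss that is curved in a linear prediction. We propose Cascaded Teacher Projection (CTP), a polynomial-time algorithm in which a conservative student is corrected by a sequence of increasingly aggressive teachers. In dimension $d$ its dynamic regret is $O(\min\{d^{1/4}\sqrt{V_TT},\,V_T^{2/5}T^{3/5}\}\log T)$, with no assumption on the labels or on the conditioning of the features. A lower bound matches this in every dimension, up to the factor $\log T$. With $B$ labels, the optimal dimension-free regret is $\tilde\Theta(T(V_T/B)^{2/5})$. In contrast, every least-squares learner that is linear in the labels has worst-case regret $\Omega(V_T^{1/3}T^{2/3})$, however it weights the past. Finally, for convex classes with entropy exponent $p\le3$, we obtain the optimal per-round rate $(V_T/T)^{\min\{1/2,\,2/(3+p)\}}$ up to logarithms.
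\end{abstract}

\section{Introduction}

A model that runs for a long time meets data unlike the data it was trained on. Sensors age, lighting changes, and new groups of users appear. Old samples are plentiful but stale, while recent samples are relevant but few. The central question of continual adaptation is how much accuracy this conflict must cost.

\citet{zhou} formalize the question as Online Active Continual Adaptation (OACA). Each sample comes from its own distribution, and the total variation distances between consecutive distributions sum to at most $V_T$. They pair an aggressive teacher with a conservative student and prove dynamic regret $O(V_T^{1/3}T^{2/3})$ on separable data. Their analysis first converts the total variation budget into a budget on the variation of the expected loss. They then appeal to the lower bound of \citet{besbes} for the latter budget to conclude that the rate is optimal, even with all labels.

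This leaves two questions. Is $T^{2/3}$ the true price of distribution shift for the standard smooth losses? And can models that adapt at different speeds achieve together something that no single speed achieves?

We find that the true exponent is $3/5$, and that no weighting of the past attains it. The reason is that a given amount of total variation can be spent in two ways. It can change the best prediction slightly on many instances. Such a change takes a long window to detect, but a curved loss charges little for it. It can also change the best prediction greatly on a few instances. Such a change is costly, but a short window detects it. A single window must treat every change as both costly and hard to detect.

To separate the two, we propose Cascaded Teacher Projection (CTP). A student is fitted to a long window, and teachers are fitted to shorter and shorter windows. Each teacher moves the student as little as possible to make their predictions agree up to that teacher's noise level. The student thereby acquires the large changes that a teacher sees without acquiring its noise.

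\paragraph{Our contributions}
\begin{enumerate}
\item We determine the minimax dynamic regret of least squares and logistic regression under continual domain shift. It is $\min\{d^{1/4}\sqrt{V_TT},\,V_T^{2/5}T^{3/5}\}$ in every dimension $d$, up to one logarithm. The standard sliding-window bound is $\min\{\sqrt{dV_TT},\,V_T^{1/3}T^{2/3}\}$.
\item We attain this rate in polynomial time, with predictions from the given class and without knowing $V_T$. In high dimension we also attain the optimal rate for every label budget.
\item We locate the two sources of the $T^{2/3}$ barrier. One is the conversion of total variation into loss variation. The other is linearity in the labels.
\item We extend the result to nonparametric classes, by a chaining argument that gives each scale its own window.
\end{enumerate}
Earlier work is discussed in Appendix~\ref{sec:related}.

\section{Preliminaries}

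\subsection{Dynamic Regret}
A learner plays $w_t$ in a convex set $\K$ and suffers the loss $l_t(w_t)$. Its expected dynamic regret is
\[
\Reg=\E\sum_{t=1}^T l_t(w_t)-\sum_{t=1}^T\min_{w\in\K}l_t(w).
\]
The \emph{temporal variability} of the losses is $\sum_{t<T}\sup_{w\in\K}|l_{t+1}(w)-l_t(w)|$ \citep{besbes}.

\subsection{Total Variation and Notation}
The total variation distance is $\dtv(P,Q)=\sup_E|P(E)-Q(E)|$. If a function takes values in an interval of length $b$, its means under $P$ and $Q$ differ by at most $b\,\dtv(P,Q)$.

For a positive semidefinite matrix $M$ we write $\ip{u}{v}_M=u^\top Mv$ and $\|u\|_M^2=\ip{u}{u}_M$. We write $\avg_{i\in I}$ for the average over a finite set $I$. We assume $T\ge3$ and put $L=\log T$. The letters $C,c$ denote positive constants that depend only on the curvature $\mu$ defined below, and in Section~\ref{sec:general} also on the class parameters. The notation $\tilde O,\tilde\Theta$ hides powers of $\log T$.

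\section{The Online Active Continual Adaptation Problem}

\subsection{Problem Formulation}
We use the protocol of \citet{zhou}, with an explicit budget of $B\le T$ labels. An adversary fixes distributions $P_1,\dots,P_T$ in advance, and the learner may know $P_1$. Round $t$ proceeds as follows.
\begin{enumerate}
\item A sample $(x_t,y_t)\sim P_t$ is drawn independently of the past, and $x_t$ is shown.
\item The learner plays $w_t\in\K$ and suffers $l_t(w_t)=\E_{(x,y)\sim P_t}f(w_t;x,y)$.
\item The learner may query $y_t$.
\end{enumerate}

\subsection{Assumptions}
\begin{assumption}[Continual Domain Shift]\label{a:shift}
$\sum_{t<T}\dtv(P_t,P_{t+1})\le V_T$, where $1\le V_T\le T$.
\end{assumption}
Both the instance distribution and the labeling rule may change, gradually or abruptly.

\begin{assumption}[Bounded Linear Model]\label{a:linear}
The instances lie in the Euclidean unit ball of $\mathbb R^d$, the set $\K$ is the same ball, and $f(w;x,y)=\phi(\ip wx,y)$.
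\end{assumption}

\begin{assumption}[Curvature]\label{a:curv}
For every $y$, the function $\phi(\cdot,y)$ satisfies $|\phi'|\le1$ and $0<\mu\le\phi''\le1$ on $[-1,1]$.
\end{assumption}
The main examples are the \emph{square loss} $(a-y)^2/4$ with $|y|\le1$, and the \emph{logistic loss} $\log(1+e^{-ya})$ with $y=\pm1$. Other radii reduce to the unit ball by rescaling, which changes $\mu$.

The curvature is in the prediction only. The feature covariance may be singular and may change over time, so $l_t$ need not be strongly convex. We do not assume separability, a well-specified model, or a bound on the path length of the best model.

\section{The Cascaded Teacher Projection Algorithm}

We describe CTP with all labels, and add the budget in Corollary~\ref{cor:main}. The algorithm has one parameter $\varepsilon\in[1/T,1]$. For a large absolute constant $C_0$, put
\[
d_\varepsilon=\min\{d,1/\varepsilon\},\qquad K=\lceil12L/\mu\rceil,\qquad n_j=2^j\lceil C_0L/\varepsilon\rceil .
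\]
In round $t$, the sample of round $t-a$ has \emph{age} $a$. We deal the past samples into streams $0,\dots,K$ according to their age modulo $K+1$. Starting from its youngest sample, each stream is cut into consecutive blocks $I_0,I_1,\dots$ of sizes $n_0,n_1,\dots$. Let $J$ be the largest $j\le\lceil\log_2d_\varepsilon\rceil$ for which $I_j$ is complete in every stream. If there is no such $j$, the learner plays $0$.

Stream $0$ supplies a metric $M$. Each other stream supplies one pass, which consists of three procedures.
\begin{enumerate}
\item \textbf{Teachers:} each block $I_j$ proposes a preconditioned gradient step $\theta_j$.
\item \textbf{Projection:} the student starts at the most conservative proposal $\theta_J$ and is corrected by $\theta_{J-1},\dots,\theta_0$ in turn.
\item \textbf{Update:} the model takes the student's step.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Cascaded Teacher Projection, round $t$}
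\begin{algorithmic}
\STATE $M\gets\varepsilon I+\avg_{i\in I_0}x_ix_i^\top$, using stream $0$; \quad $u\gets0$
\FOR{each stream $1,\dots,K$}
\STATE \textbf{teachers:} $\theta_j\gets M^{-1}\avg_{i\in I_j}\nabla f(u;x_i,y_i)$ for $j=0,\dots,J$
\STATE $s_J\gets\theta_J$
\FOR{$j=J-1,\dots,0$}
\STATE $\mathcal B_j\gets\{s\in\mathbb R^d:\ |\ip{s-\theta_j}{x_i}|\le2^{-j/2}\text{ for all }i\in I_j\cup I_{j+1}\}$
\STATE \textbf{projection:} $s_j\gets\argmin_{s\in\mathcal B_j}\|s-s_{j+1}\|_M$
\ENDFOR
\STATE \textbf{update:} $u\gets\argmin_{w\in\K}\ \ip{s_0}{w-u}_M+2\|w-u\|_M^2$
\ENDFOR
\STATE play $w_t=u$
\end{algorithmic}
\end{algorithm}

\paragraph{Intuitive description}
Teacher $j$ has noise below $2^{-j/2}$ in its prediction at every sampled instance. Copying the teacher would copy this noise everywhere. We use its predictions only as interval-valued pseudolabels. If the student already lies in all the intervals, nothing happens. Otherwise the projection moves it just far enough to enter them.

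\paragraph{Remark}
A round solves $O(L^2)$ convex quadratic programs, each over a polyhedron or a ball, so CTP runs in time polynomial in $T$ and $d$. We analyze their exact solutions.

\section{Theoretical Analysis}
We first treat linear models, with upper and lower bounds, and then general convex classes. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Linear Case}
Fix a round $t$ in which $J$ is defined. Let $W_j$ be the set of rounds $r\ge1$ with $t-2(K+1)n_j\le r\le t$. It contains the blocks $I_0,\dots,I_j$ of all streams. Let $\delta_j(t)$, or simply $\delta_j$, be the sum of $\dtv(P_r,P_{r+1})$ over consecutive rounds of $W_j$. Then
\begin{equation}\label{eq:sum}
\sum_t\delta_j(t)\le2(K+1)n_jV_T .
\end{equation}
Let $\bar P$ be the average of the $n_0$ distributions whose samples define $M$. Let $\bar l$ be the expected loss under $\bar P$, and let $\Sigma=\E_{\bar P}\,xx^\top$.

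\begin{lemma}[Metric]\label{lem:metric}
With probability at least $1-1/T$,
\begin{equation}\label{eq:metric}
\tfrac12(\Sigma+\varepsilon I)\preceq M\preceq2(\Sigma+\varepsilon I).
\end{equation}
\end{lemma}

The next lemma is the main step. It says that the student estimates the mean of the \emph{youngest} block with the variance of the \emph{largest} block.

\begin{lemma}[Student Error]\label{lem:student}
Fix a pass. Condition on its starting point $u$ and on a matrix $M$ that satisfies \eqref{eq:metric}. Then
\[
\E\|s_0-\E\theta_0\|_M^2\le C\Big(\frac{d_\varepsilon}{n_J}+\sum_{j=0}^J2^{-j/2}\delta_j+\frac1T\Big).
\]
\end{lemma}
The usual analysis of a window of this length charges $\delta_J$ for the shift. Here the shift at each age is discounted by the tolerance of the teacher of that age.

\begin{proof}[Proof Sketch]
Imagine an oracle that knows how long the probability mass behind each sample has persisted. It estimates each part of the distribution from the largest block in which that part is present. Its estimates at consecutive levels differ by a combination of samples with expected total weight $O(\delta_{j+1})$. Its estimate at level $j$ also lies in $\mathcal B_j$, and so agrees with $s_j$ to within $2\cdot2^{-j/2}$ on each of those samples. Hence projection $j$ increases the squared distance from the student to the oracle by $O(2^{-j/2}\delta_{j+1})$ on average.
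\end{proof}

\begin{theorem}[Dynamic Regret]\label{thm:main}
Under Assumptions~\ref{a:shift}--\ref{a:curv}, CTP satisfies
\[
\Reg\le C\Big(\varepsilon T+\frac{V_T\sqrt{d_\varepsilon}\,\log^2T}{\varepsilon}\Big).
\]
\end{theorem}

We next tune $\varepsilon$ and impose the label budget.

\begin{corollary}\label{cor:main}
Let $\max\{3,V_T\}\le B\le T$. Under Assumptions~\ref{a:shift}--\ref{a:curv}, a polynomial-time learner that does not know $V_T$ and queries at most $B$ labels achieves
\[
\Reg\le C\,T\min\Big\{d^{1/4}\Big(\frac{V_T}B\Big)^{1/2},\ \Big(\frac{V_T}B\Big)^{2/5}\Big\}\log T .
\]
With all labels, this is $C\min\{d^{1/4}\sqrt{V_TT},\,V_T^{2/5}T^{3/5}\}\log T$.
\end{corollary}
In particular, about $V_T^{1/6}T^{5/6}$ labels suffice for regret $\tilde O(V_T^{1/3}T^{2/3})$. This holds on non-separable data, with no term linear in $T$.

\paragraph{The optimality of the rate}
Both terms of the minimum are necessary. In high dimension, no query strategy improves the rate.

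\begin{theorem}\label{thm:lower}
Let $\phi$ be the square or logistic loss.
\begin{enumerate}
\item For every $d\ge1$ and every learner with all labels, some sequence that satisfies Assumptions~\ref{a:shift} and~\ref{a:linear} forces $\Reg\ge c\min\{d^{1/4}\sqrt{V_TT},\,V_T^{2/5}T^{3/5}\}$.
\item Let $B\ge V_T$ and $d\ge(B/V_T)^{2/5}$. For every learner that makes at most $B$ adaptive queries, some such sequence forces $\Reg\ge c\,T(V_T/B)^{2/5}$.
\end{enumerate}
\end{theorem}

\paragraph{The sources of the $T^{2/3}$ barrier}
Call a learner \emph{linear} if $w_t=a_{t,0}+\sum_{r<t}y_ra_{t,r}$, where the vectors $a_{t,r}$ depend only on the instances and on internal randomness. We allow such a learner to leave $\K$. For the square loss, this covers ridge regression with any window or weights that do not depend on the labels. It also covers Kalman filters and unprojected gradient descent with any stepsize schedule.

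\begin{theorem}\label{thm:barrier}
Let $d\ge\max\{2,(T/V_T)^{1/3}\}$, and let all labels be revealed.
\begin{enumerate}
\item Let $\phi$ be the square or logistic loss. Every learner has $\Reg\ge cV_T^{1/3}T^{2/3}$ on some sequence whose temporal variability is at most $V_T$.
\item Let $\phi$ be the square loss. Every linear learner has $\Reg\ge cV_T^{1/3}T^{2/3}$ on some sequence that satisfies Assumption~\ref{a:shift}.
\end{enumerate}
\end{theorem}
By the first part, no analysis that uses only the temporal variability can prove Corollary~\ref{cor:main}. Lower bounds for that budget therefore do not transfer to total variation. By the second part, tuning a window or a stepsize in advance cannot replace the cascade.

\subsection{General Case}\label{sec:general}
Now replace Assumption~\ref{a:linear} by a convex class $\F$ of functions into $[-1,1]$, closed in the supremum norm. The learner plays $h_t\in\F$, and $l_t(h)=\E_{P_t}\phi(h(x),y)$.

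\begin{theorem}[Regret Bound]\label{thm:general}
Suppose that for each $\tau\in(0,1]$ the class $\F$ has a $\tau$-net in the supremum norm of size at most $\exp(A\tau^{-p})$, where $0<p\le3$. Put
\[
\nu=\min\Big\{\frac12,\ \frac2{3+p}\Big\}.
\]
Under Assumptions~\ref{a:shift} and~\ref{a:curv}, a learner with all labels achieves $\Reg\le C\,T(V_T/T)^{\nu}\log^3T$.

Conversely, let $\F$ be the unit ball of $\beta$-H\"older functions on $[0,1]^d$, with $p=d/\beta\le3$, and let $\phi$ be the square or logistic loss. Then every learner has worst-case regret at least $c\,T(V_T/T)^\nu$.
\end{theorem}

\paragraph{Remark}
For $p<2$, balancing the stationary rate $n^{-2/(2+p)}$ against the shift $nV_T/T$ in one window gives the exponent $2/(4+p)$. Theorem~\ref{thm:general} improves on this for every such $p$. It also shows a transition at $p=1$. Up to logarithms, Lipschitz functions on an interval can be tracked as accurately as a single parameter.

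\section{Conclusions and Limitations}
For curved losses, the dimension-free price of continual domain shift is $V_T^{2/5}T^{3/5}$, up to a logarithm. It is attained by trusting recent data for large changes and old data for small ones. A teacher-student structure thus improves the rate of adaptation even when all labels are available.

\paragraph{Limitations}
Curvature is essential, since the exponent $2/3$ is optimal for agnostic classification under the zero-one loss \citep{barve}. Our results do not cover the hinge loss. We have not optimized the dependence on $\mu$, which for the logistic loss is exponentially small in the radius of $\K$. CTP stores past samples, and the learner of Theorem~\ref{thm:general} is not efficient. When $B\ll T$ and $d\ll(B/V_T)^{2/5}$, adaptive queries may improve on Corollary~\ref{cor:main}, and we leave the exact rate open. This paper contains no experiments.

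\appendix

\section{Related Work}\label{sec:related}

\paragraph{Learning under Distribution Drift}
The total variation model goes back to \citet{hl} and \citet{bartlett}. For VC dimension $d$ and drift $\Delta$ per round, the optimal error is of order $\sqrt{d\Delta}$ in the realizable case, and the optimal excess error is of order $(d\Delta)^{1/3}$ in the agnostic case \citep{barve,long}. \citet{mohri} and \citet{hy} treat general losses. \citet{mu} choose the window from the data, with linear regression as an application. These bounds add the estimation error of one window to the drift across it, which gives $\Delta^{1/3}$ for dimension-free linear models. \citet{hky} and \citet{ma} study efficient tracking of halfspaces under the zero-one loss. We take the protocol and the division into aggressive and conservative models from \citet{zhou}.

\paragraph{Dynamic Regret with Curved Losses}
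Curvature is known to help under other budgets. \citet{besbes} obtain $\sqrt{V_TT}$ for strongly convex losses. \citet{huang} obtain fast rates for strongly convex population losses, which in regression requires well-conditioned features. \citet{baby21} and \citet{jc} bound the regret through the path length of the comparator, with polynomial dependence on $d$. Assumption~\ref{a:shift} does not bound that path length, since changing the label of a rare instance can move the best model by a constant.

\paragraph{Techniques}
Comparing confidence intervals across windows is the idea of \citet{lepski} and \citet{gn}. Pairing an $\ell_\infty$ constraint with an $\ell_1$ bound is familiar from the Dantzig selector \citep{candes}. In our proof the $\ell_1$ structure comes from the samples whose mass does not persist. The second-moment argument against linear learners follows \citet{donoho}, and \citet{baby19} prove a separation of this kind for forecasting a scalar sequence. The other lower bounds use Assouad's method \citep{tsybakov}. Theorem~\ref{thm:general} uses chaining with truncation, in the spirit of \citet{oss}, and a min-max selection rule as in \citet{audibert}.

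\section{Missing Proofs}\label{sec:proofs}

\subsection{The Metric}
\begin{proof}[Proof of Lemma~\ref{lem:metric}]
We use Theorem~7.7.1 of \citet{tropp}, applied to both signs. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le R$ and $\sum_i\E X_i^2\preceq S$. Then for $z\ge\|S\|^{1/2}+R/3$,
\[
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge z\Big)\le\frac{8\operatorname{tr}S}{\|S\|}\exp\Big(-\frac{z^2/2}{\|S\|+Rz/3}\Big).
\]
Let $a_i=(\Sigma+\varepsilon I)^{-1/2}x_i$ and $X_i=(a_ia_i^\top-\E a_ia_i^\top)/n_0$. Since $\|a_i\|^2\le1/\varepsilon$, we may take $R=1/(\varepsilon n_0)$ and $S=R\,(\Sigma(\Sigma+\varepsilon I)^{-1}+vv^\top)$ for any unit vector $v$. Then $R\le\|S\|\le2R$ and $\operatorname{tr}S\le R(1+1/\varepsilon)\le R(1+T)$. Since $R\le1/(C_0L)$, the bound at $z=1/2$ is at most $1/T$ for large $C_0$. Finally, $\|\sum_iX_i\|\le1/2$ implies \eqref{eq:metric}.
\end{proof}

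\subsection{Student Error}
\begin{proof}[Proof of Lemma~\ref{lem:student}]
The samples of the current stream are independent of $M$ and $u$. Write
\[
\zeta(x,y)=\phi'(\ip ux,y)\,M^{-1}x,\qquad\zeta_i=\zeta(x_i,y_i),
\]
so that $\theta_j=\avg_{i\in I_j}\zeta_i$. Since $|\phi'|\le1$ and $M\succeq\varepsilon I$,
\begin{equation}\label{eq:zeta}
\|\zeta_i\|_M^2\le x_i^\top M^{-1}x_i\le1/\varepsilon,\qquad|\ip{\zeta_i}{e}_M|\le|\ip{x_i}{e}|\quad\text{for all }e\in\mathbb R^d .
\end{equation}

\emph{Step 1: persistent mass.}
For $j\le J$, let $Q_j=\min_{r\in W_j}P_r$ be the measure whose density is the pointwise minimum of the densities, taken with respect to $\sum_rP_r$. Put $Q_{J+1}=0$. Then $\bar P\ge Q_0\ge Q_1\ge\dots\ge Q_{J+1}$. For $j\le J$, the measure $P_t-Q_j$ is at most the sum of the positive parts $(P_{r+1}-P_r)_+$ over consecutive rounds of $W_j$. Hence $Q_j$ has mass at least $1-\delta_j$.

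For the analysis only, give each sample $i$ an independent uniform variable $U_i\in(0,1)$. Suppose that $i\in I_l$ was drawn from $P_r$. For $l\le j\le J+1$, define
\[
\chi_i^j=\mathbf 1\Big\{U_i\le\frac{dQ_j}{dP_r}(x_i,y_i)\Big\}.
\]
These indicators are nonincreasing in $j$, and $\chi_i^{J+1}=0$. For every bounded function $F$ we have $\E[\chi_i^jF(x_i,y_i)]=\int F\,dQ_j$.

\emph{Step 2: the oracle.}
For $0\le j\le J$, let
\[
o_j=\avg_{i\in I_j}(1-\chi_i^{j+1})\zeta_i+\sum_{l=j+1}^J\avg_{i\in I_l}(\chi_i^l-\chi_i^{l+1})\zeta_i .
\]
The first term has mean $\E\theta_j-\int\zeta\,dQ_{j+1}$. The means of the other terms telescope to $\int\zeta\,dQ_{j+1}$. Thus $\E o_j=\E\theta_j$. Also $o_J=\theta_J=s_J$, and for $j<J$,
\begin{equation}\label{eq:diff}
o_j-o_{j+1}=\avg_{i\in I_j}(1-\chi_i^{j+1})\zeta_i-\avg_{i\in I_{j+1}}(1-\chi_i^{j+1})\zeta_i .
\end{equation}

The vector $o_0$ is a sum of independent terms, one for each sample. In a block $l<J$, each term is nonzero with probability at most $\delta_{l+1}$. In block $J$, \eqref{eq:metric} and \eqref{eq:zeta} give
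\[
\E\|\zeta_i\|_M^2\le\int\|\zeta\|_M^2\,dQ_J+\frac{\delta_J}\varepsilon\le\operatorname{tr}(M^{-1}\Sigma)+\frac{\delta_J}\varepsilon\le2d_\varepsilon+\frac{\delta_J}\varepsilon .
\]
Since $1/(\varepsilon n_l)\le2^{-l}$, we obtain
\begin{equation}\label{eq:oracle}
\E\|o_0-\E\theta_0\|_M^2\le\sum_{l<J}\frac{\delta_{l+1}}{\varepsilon n_l}+\frac{2d_\varepsilon+\delta_J/\varepsilon}{n_J}\le\frac{2d_\varepsilon}{n_J}+3\sum_{j=0}^J2^{-j}\delta_j .
\end{equation}

\emph{Step 3: the oracle satisfies the constraints.}
Fix $j<J$ and $k\in I_j\cup I_{j+1}$. We have $\theta_j-o_j=\sum_ic_i\zeta_i$, where
\[
c_i=\chi_i^{j+1}/n_j\quad(i\in I_j),\qquad c_i=-(\chi_i^l-\chi_i^{l+1})/n_l\quad(i\in I_l,\ j<l\le J).
\]
This sum has mean zero, so it equals $\sum_i(c_i\zeta_i-\E c_i\zeta_i)$. The inner product of each centered term with $x_k$ is at most $2/(\varepsilon n_j)$ in absolute value.

Set the term $i=k$ aside and condition on $x_k$. The other terms remain independent and centered. If $i\in I_l$ and $c_i\ne0$, then $\chi_i^l=1$. Since $Q_l\le\bar P$ and $\Sigma\preceq2M$, for $i\ne k$ we get
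\[
\E\big[c_i^2\ip{\zeta_i}{x_k}^2\mid x_k\big]\le\frac{x_k^\top M^{-1}\Sigma M^{-1}x_k}{n_l^2}\le\frac2{\varepsilon n_l^2}.
\]
The total variance is therefore at most $4/(\varepsilon n_j)\le4\cdot2^{-j}/(C_0L)$. Each term, including the term $i=k$, is at most $2\cdot2^{-j}/(C_0L)$ in absolute value. For large $C_0$, Bernstein's inequality gives
\[
\Pr\big(|\ip{\theta_j-o_j}{x_k}|>2^{-j/2}\big)\le2T^{-4}.
\]
There are at most $2T$ pairs $(j,k)$. Hence, with probability at least $1-4T^{-3}$, we have $o_j\in\mathcal B_j$ for all $j<J$.

\emph{Step 4: the student follows the oracle.}
Assume this event and put $e_j=s_j-o_j$, so that $e_J=0$. The point $s_j$ is the projection of $s_{j+1}$ onto a convex set that contains $o_j$. Therefore $\ip{s_j-s_{j+1}}{e_j}_M\le0$, and
\[
\tfrac12\big(\|e_j\|_M^2-\|e_{j+1}\|_M^2\big)\le\ip{e_j-e_{j+1}}{e_j}_M\le\ip{o_{j+1}-o_j}{e_j}_M .
\]
Both $s_j$ and $o_j$ lie in $\mathcal B_j$, so $|\ip{x_i}{e_j}|\le2\cdot2^{-j/2}$ for $i\in I_j\cup I_{j+1}$. By \eqref{eq:zeta} and \eqref{eq:diff}, the right side is at most $2\cdot2^{-j/2}\kappa_j$, where
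\[
\kappa_j=\avg_{i\in I_j}(1-\chi_i^{j+1})+\avg_{i\in I_{j+1}}(1-\chi_i^{j+1})\ge0,\qquad\E\kappa_j\le2\delta_{j+1}.
\]
Summing over $j$ gives $\|e_0\|_M^2\le4\sum_{j<J}2^{-j/2}\kappa_j$. Together with \eqref{eq:oracle}, this bounds the contribution of the event as claimed.

Outside the event, we use that $\theta_j\in\mathcal B_j$ always holds. Thus
\[
\|s_j-\theta_j\|_M\le\|s_{j+1}-\theta_j\|_M\le\|s_{j+1}-\theta_{j+1}\|_M+2/\sqrt\varepsilon,
\]
and so $\|s_0-\E\theta_0\|_M^2\le4(J+1)^2/\varepsilon\le CL^2T$. This contributes at most $C/T$ to the expectation.
\end{proof}

\subsection{Dynamic Regret Bound}
Let $\bar w$ minimize $\bar l$ over $\K$, and write $G(u)=\bar l(u)-\bar l(\bar w)$.

\begin{lemma}[One Pass]\label{lem:pass}
Assume \eqref{eq:metric}, and let a pass move $u$ to $u^+$. With $\E\theta_0$ as in Lemma~\ref{lem:student},
\[
G(u^+)\le(1-\mu/12)\,G(u)+\tfrac12\|s_0-\E\theta_0\|_M^2+8\delta_0+\varepsilon .
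\]
\end{lemma}
\begin{proof}
Any two distributions from $W_0$ are within $\delta_0$ in total variation, so $\|M\E\theta_0-\nabla\bar l(u)\|\le2\delta_0$. Put $\xi=\frac14\|s_0-\E\theta_0\|_M^2+4\delta_0$. For every $w\in\K$,
\begin{equation}\label{eq:grad}
\big|\ip{s_0}{w-u}_M-\ip{\nabla\bar l(u)}{w-u}\big|\le\|w-u\|_M^2+\xi .
\end{equation}
On $\K$ we have $\mu\Sigma\preceq\nabla^2\bar l\preceq\Sigma\preceq2M$. The upper bound and \eqref{eq:grad} give
\[
\bar l(u^+)-\bar l(u)\le\ip{s_0}{u^+-u}_M+2\|u^+-u\|_M^2+\xi .
\]
The point $u^+$ minimizes the right side over $\K$. Replace it by $u+\alpha(\bar w-u)$ with $\alpha=\mu/12$, and apply \eqref{eq:grad} again:
\[
\bar l(u^+)-\bar l(u)\le\alpha\ip{\nabla\bar l(u)}{\bar w-u}+3\alpha^2\|\bar w-u\|_M^2+2\xi .
\]
By \eqref{eq:metric}, $\|\bar w-u\|_M^2\le2\|\bar w-u\|_\Sigma^2+8\varepsilon$. So the right side is at most
\[
\alpha\Big(\ip{\nabla\bar l(u)}{\bar w-u}+\frac\mu2\|\bar w-u\|_\Sigma^2\Big)+\varepsilon+2\xi\le-\alpha G(u)+\varepsilon+2\xi .\qedhere
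\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret in any round is at most $2$. The rounds in which $J$ is undefined therefore cost at most $2(K+1)n_0\le CL^2/\varepsilon$ in total.

Consider any other round. Loss differences lie in $[-2,2]$, so $l_t(w_t)-\min_\K l_t\le G(w_t)+4\delta_0$. Iterate Lemma~\ref{lem:pass} over the $K$ passes, and note that $(1-\mu/12)^K\le1/T\le\varepsilon$. Lemmas~\ref{lem:metric} and~\ref{lem:student} then give
\[
\E\,l_t(w_t)-\min_\K l_t\le C\Big(\varepsilon+\frac{d_\varepsilon}{n_J}+\sum_{j=0}^J2^{-j/2}\delta_j(t)\Big).
\]

If $J=\lceil\log_2d_\varepsilon\rceil$, then $d_\varepsilon/n_J\le\varepsilon$. Otherwise some block $I_{J+1}$ is incomplete, so $t\le4(K+1)n_J$ and $d_\varepsilon/n_J\le CL/(\varepsilon t)$. The second term thus sums to at most $\varepsilon T+CL^2/\varepsilon$. By \eqref{eq:sum}, the third term sums to at most
\[
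2(K+1)n_0V_T\sum_{j\le\lceil\log_2d_\varepsilon\rceil}2^{j/2}\le\frac{CL^2V_T\sqrt{d_\varepsilon}}\varepsilon .
\]
Since $V_T\sqrt{d_\varepsilon}\ge1$, this also absorbs the terms $CL^2/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
First let $B=T$, and take
\[
\varepsilon=\min\big\{1,\ L\,d^{1/4}(V_T/T)^{1/2},\ (L^2V_T/T)^{2/5}\big\}.
\]
The regret is then at most $C\varepsilon T$. This is trivial if the first entry is the minimum. For the second entry, use Theorem~\ref{thm:main} with $d_\varepsilon\le d$. For the third, use it with $d_\varepsilon\le1/\varepsilon$.

To remove the knowledge of $V_T$, run one copy of CTP for each of the $N=O(L)$ powers of two in $[1/T,1]$. Play the exponentially weighted average of their models, which lies in $\K$. The loss is $\mu$-exp-concave because $\phi''\ge\mu(\phi')^2$. So the cumulative loss of this average on the observed samples exceeds that of each copy by at most $(\log N)/\mu$ \citep[Section~3.3]{cbl}. All models of round $t$ are independent of $(x_t,y_t)$. Taking expectations gives the same comparison for the losses $l_t$.

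For general $B$, let $g=\lceil T/B\rceil\le2T/B$ and query the rounds $g,2g,\dots$. Run the learner above with horizon $B$ on the sequence $P_{\min\{ig,T\}}$, $i\le B$, whose total shift is at most $V_T$. Play its $i$th model in the rounds $(i-1)g<t\le\min\{ig,T\}$. That model uses only labels that have already been queried. The regret is at most $g$ times the regret on the subsequence, plus $4gV_T$. The last term is absorbed because $V_T/B\le1$.
\end{proof}

\subsection{Lower Bounds}
Say that a class contains a \emph{$(k,\tau)$-cube} if there are distinct instances $z_0,\dots,z_k$ with the following property. For every $\sigma\in\{\pm1\}^k$, some function in the class equals $0$ at $z_0$ and $\tau\sigma_i$ at each $z_i$, $i\ge1$. The linear class contains such a cube when $k\le d$ and $\tau\le k^{-1/2}$: take $z_0=0$ and orthonormal $z_1,\dots,z_k$.

\begin{lemma}\label{lem:cube}
Let $\phi$ be the square or logistic loss, and let the class contain a $(k,\tau)$-cube with $\tau\le1/2$. Let $q\in(0,1]$ and an integer $m\ge1$ satisfy $\tau^2\min\{B,qT\}\le mk/8$. Then every learner with at most $B$ queries has $\Reg\ge cq\tau^2T$ on some sequence with total shift at most $mq\tau$.
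\end{lemma}
\begin{proof}
In all rounds, put mass $q/k$ on each of $z_1,\dots,z_k$ and the remaining mass on $z_0$. At an instance with \emph{target} $a$, let $y\in\{\pm1\}$ have mean $a$ for the square loss, and mean $\tanh(a/2)$ for the logistic loss. Then $a$ minimizes the conditional risk, and a prediction $a'\in[-1,1]$ has conditional excess risk at least $\frac\mu2(a'-a)^2$.

In round $1$ all targets are $0$. Let $m'=\min\{m,T-1\}$. Next come $m'$ phases of length $\lfloor(T-1)/m'\rfloor$, which cover at least $(T-1)/2$ rounds. Any remaining rounds repeat the last distribution. Phase $r$ draws an independent uniform $\sigma^r\in\{\pm1\}^k$ and uses the target $\tau\sigma_i^r$ at $z_i$. The target at $z_0$ stays $0$. There are at most $m$ changes, each of total variation at most $q\tau$.

Let $N_{r,i}$ be the expected number of labels queried at $z_i$ in phase $r$. Then $\sum_{r,i}N_{r,i}\le\min\{B,qT\}$. The label laws for the targets $\pm\tau$ have Kullback--Leibler divergence at most $3\tau^2$ in each direction. Consider the laws of the learner's observations through phase $r$, given $\sigma_i^r=1$ and given $\sigma_i^r=-1$. The chain rule with the other signs fixed, Pinsker's inequality and Jensen's inequality show that they are within $(2\tau^2N_{r,i})^{1/2}$ in total variation.

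If $m'=m$, the average of this bound over $(r,i)$ is at most $1/2$. So the learner's prediction at $z_i$ fails to have the sign $\sigma_i^r$ with probability at least $1/4$, on average over $i$ and over the rounds of the phases. If $m'<m$, each phase is a single round, and this probability is at least $1/2$. Each such failure costs at least $\mu\tau^2q/(2k)$. Summing gives the bound on average over the signs, and hence for some choice of them.
\end{proof}

Take $m=\lfloor V_T/(q\tau)\rfloor\ge V_T/(2q\tau)$. Then Assumption~\ref{a:shift} holds, and the condition of Lemma~\ref{lem:cube} follows from
\begin{equation}\label{eq:cond}
q\tau^3\min\{B,qT\}\le kV_T/16 .
\end{equation}
With all labels we may take $q=\min\{1,(kV_T/(16\tau^3T))^{1/2}\}$. This gives
\begin{equation}\label{eq:cube}
\Reg\ge c\,T\min\big\{\tau^2,\ (\tau kV_T/T)^{1/2}\big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
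For the first part, use \eqref{eq:cube} with $k=\min\{d,\lceil(T/V_T)^{2/5}\rceil\}$ and $\tau=1/(2\sqrt k)$. Since $k\le2(T/V_T)^{2/5}$, the minimum in \eqref{eq:cube} is at least $ck^{1/4}(V_T/T)^{1/2}$, which is the claimed rate.

For the second part, take $q=1$, $k=\lceil(B/V_T)^{2/5}\rceil\le d$ and $\tau=1/(3\sqrt k)$. Since $B\le k^{5/2}V_T$, condition \eqref{eq:cond} holds. The regret is at least $cT/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $k=\max\{2,\lceil(T/V_T)^{1/3}\rceil\}\le d$ and $m=\lfloor kV_T\rfloor\ge kV_T/2$. Then $T\le2mk^2$. In both parts it suffices to prove regret at least $cT/k$.

For the first part, apply Lemma~\ref{lem:cube} with $q=1$ and $\tau=1/(4\sqrt k)$. Its condition holds because $\tau^2T\le mk/8$. Both losses satisfy $\phi(a,1)-\phi(a,-1)=-a$. So one change of targets alters $l_t(w)$ by at most $\frac\tau k\sum_i|\ip w{z_i}|\le\tau/\sqrt k\le1/k$. The temporal variability is thus at most $m/k\le V_T$.

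For the second part, keep the same phases and the uniform distribution on $z_1,\dots,z_k$, but change the labels. Draw one uniform index $i^*\in\{1,\dots,k\}$, and an independent uniform sign $\sigma_r$ for each phase. In phase $r$ the label of $z_{i^*}$ is $\sigma_r$. The labels of the other instances, and all labels in round $1$, are fair coins. The total shift is at most $m/k\le V_T$.

Fix a round $t$ of phase $r$, and put $b_i=\sigma_r\mathbf 1\{i=i^*\}$. The regret in this round is $\frac1{4k}\sum_i(\ip{w_t}{z_i}-b_i)^2$. Condition on the instances and on the learner's randomness. Let $N$ be the number of earlier rounds of this phase with instance $z_i$. The variable $b_i$ has mean $0$ and variance $1/k$. The $N$ labels have mean $0$ and variance $1$, and they have covariance $1/k$ with one another and with $b_i$. All other past labels are centered and uncorrelated with these variables. Hence the best affine prediction of $b_i$ has mean squared error
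\[
\frac1k-\frac{N/k^2}{1+(N-1)/k}=\frac1k\cdot\frac{k-1}{k-1+N}.
\]
If the phases are single rounds, then $N=0$. Otherwise $\E N\le T/(mk)\le2k$. By Jensen's inequality the expected error is at least $1/(5k)$. Summing over $i$ and $t$ completes the proof.
\end{proof}

\subsection{General Classes}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Windows.}
In round $t$, let $\varepsilon=\varepsilon_t=C_1(V_T/T+1/t)^\nu$ for a large constant $C_1$. If $\varepsilon\ge1$, play any function, at a cost of at most $2\varepsilon$. Otherwise let $S=\lceil\log_2(1/\varepsilon)\rceil\le CL$ and $\tau_i=2^{-i}$. For $1\le i\le S$, put
\[
N_i=\big\lceil\tau_i^{-p}\min\{1/\varepsilon,\ \tau_i^2/\varepsilon^2\}\big\rceil .
\]
For $\tau_i\ge\sqrt\varepsilon$ we have $\tau_i^{1-p}/\varepsilon\le\varepsilon^{-\max\{1,(1+p)/2\}}$. For $\tau_i<\sqrt\varepsilon$ we have $\tau_i^{3-p}/\varepsilon^2\le\varepsilon^{-(1+p)/2}$, because $p\le3$. Therefore
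\begin{equation}\label{eq:window}
\tau_iN_i\le2\varepsilon^{1-1/\nu}.
\end{equation}
Since $\tau_i\ge\varepsilon/2$, it follows that $N_i\le4\varepsilon^{-1/\nu}\le t-1$ for large $C_1$. In this proof, $\delta_i$ denotes the total shift from round $t-N_i$ to round $t$.

\emph{The chain.}
Let $\pi_i$ map each function to a nearest point of a $\tau_i$-net contained in $\F$. For $g,h\in\F$ and $0\le i\le S$, define pointwise
\[
a_i=\pi_ig,\qquad b_i=a_i+\operatorname{sign}(\pi_ih-a_i)\,\big(|\pi_ih-a_i|-4\tau_i\big)_+,\qquad D_i=\phi(b_i,y)-\phi(a_i,y).
\]
The value $b_i$ lies between $\pi_ig$ and $\pi_ih$, and hence in $[-1,1]$. We have $D_0=0$, and $D_i$ is within $6\tau_i$ of $\phi(h,y)-\phi(g,y)$. Both $D_i$ and $D_{i-1}$ vanish wherever $|h-g|\le2\tau_i$. So the link $\Lambda_i=D_i-D_{i-1}$ satisfies
\[
|\Lambda_i|\le18\min\{\tau_i,\ |h-g|\}.
\]
As $(g,h)$ varies, there are at most $\exp(C\tau_i^{-p})$ different links at level $i$.

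Let $\hat\Lambda_i$ be the average of $\Lambda_i$ over the last $N_i$ samples, and put $\hat D(g,h)=\sum_{i=1}^S\hat\Lambda_i$. The learner plays
\[
h_t\in\argmin_{h\in\F}\ \max_{g\in\F}\hat D(g,h).
\]
The extrema exist because $\hat D$ takes finitely many values.

\emph{Estimation error.}
Write $\rho=\|h-g\|_{L^2(P_t)}$ and $\gamma_i=L\tau_i^{-p}/N_i$, so that $\gamma_i\le L\max\{\varepsilon,\varepsilon^2/\tau_i^2\}$. Under each of the last $N_i$ distributions, the mean of $\Lambda_i$ is within $C\tau_i\delta_i$ of its mean under $P_t$. Its second moment is at most $C(\min\{\tau_i,\rho\}^2+\tau_i^2\delta_i)$.

Apply Bernstein's inequality, take a union bound over all links, and use $\sqrt{\delta_i\gamma_i}\le\delta_i+\gamma_i$. With probability at least $1-1/T$, for all $g$, $h$ and $i$,
\[
|\hat\Lambda_i-\E_{P_t}\Lambda_i|\le C\big(\min\{\tau_i,\rho\}\sqrt{\gamma_i}+\tau_i\gamma_i+\tau_i\delta_i\big)\le C\big(\rho\sqrt{\varepsilon L}+\varepsilon L+\tau_i\delta_i\big).
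\]
Sum over $i$ and add the remainder $6\tau_S\le6\varepsilon$. This gives
\begin{equation}\label{eq:chain}
\big|\hat D(g,h)-(l_t(h)-l_t(g))\big|\le\frac\mu4\rho^2+\omega,\qquad\omega=C\Big(\varepsilon L^3+\sum_i\tau_i\delta_i\Big).
\end{equation}

\emph{Regret.}
Let $h^*$ minimize $l_t$ over the compact convex class $\F$. Optimality and curvature give $l_t(h)-l_t(h^*)\ge\frac\mu2\|h-h^*\|^2_{L^2(P_t)}$ for all $h\in\F$. By \eqref{eq:chain}, $\max_g\hat D(g,h^*)\le\omega$. The choice of $h_t$ then gives $\hat D(h^*,h_t)\le\omega$. A second use of \eqref{eq:chain} yields $l_t(h_t)-l_t(h^*)\le4\omega$. The failure events cost at most $2$ in total.

Put $\varepsilon_*=(V_T/T)^\nu$. Since $V_T\ge1$, we have $\sum_t\varepsilon_t\le C\varepsilon_*T$. Since $\varepsilon_t\ge\varepsilon_*$, the numbers $S$ and $N_i$ of every round are at most their values at $\varepsilon_*$. By \eqref{eq:window} at $\varepsilon_*$,
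\[
\sum_t\sum_i\tau_i\delta_i\le CLV_T\,\varepsilon_*^{1-1/\nu}=CL\varepsilon_*T .
\]
This proves the upper bound.

\emph{Lower bound.}
For every small enough $\tau$, the H\"older ball contains a $(k,\tau)$-cube with $k\ge c\tau^{-p}$. Indeed, take signed sums of disjoint smooth bumps of height $\tau$ and width $C\tau^{1/\beta}$. Apply \eqref{eq:cube}. For $p\le1$, a small constant $\tau$ gives regret at least $c\sqrt{V_TT}$. For $1\le p\le3$, the choice $\tau=c(V_T/T)^{1/(3+p)}$ gives regret at least $c\,T(V_T/T)^{2/(3+p)}$.
\end{proof}

\end{document}
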